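# A Curse of Horizon in Bootstrapping Fitted Q-Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping fitted Q-evaluation (FQE) is known to be consistent when the feature dimension $d$ and the horizon $H$ are fixed and the number of episodes $K$ grows. We study how far this guarantee extends when all three grow. We construct a policy-complete problem on which FQE is unbiased and asymptotically normal, with variance $(3+o(1))/K$, as soon as $K/d\to\infty$. For $\log K\ll H\ll d$, its bootstrap has two sharp phase transitions. The confidence interval is exponentially wide in $H$ below $K=2d\log d/\log\log d$. The bootstrap variance is exponentially large below $K=c_*dH/\log H$, where $c_*\approx0.46$. Each is consistent above its threshold, and we find the exact exponent below it. No variance estimator can improve on the second threshold without exponentially underestimating the variance of an indistinguishable problem. Upper bounds for all stable problems show that both ranges of exponential growth are the largest possible, up to logarithmic factors.

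## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from episodes collected by another policy. Importance sampling does so with a variance that can be exponential in the horizon (Liu et al., 2018). Fitted Q-evaluation avoids this curse when the function class is policy complete (Duan & Wang, 2020).

Hao et al. (2021) turned FQE into an inference method by resampling episodes. For linear features they proved that FQE is asymptotically normal and that the bootstrap has the same limit. Under an additional integrability hypothesis, they proved that the bootstrap moments converge as well. These theorems hold $d$ and $H$ fixed. The natural strengthening would say that the bootstrap is accurate at about the sample size at which FQE becomes normal.

We show that this strengthening is false. A resample contains several copies of some episodes, and the copies of a single episode can make the fitted Bellman operator expansive. Our contributions are the following.

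- We give a problem on which FQE has a normal limit and a convergent variance whenever $K\gg d$ (Theorem 4.1).
- We locate the exact sample sizes at which the bootstrap interval and the bootstrap variance become consistent on this problem, and we compute their exponential growth below these sizes (Theorems 5.1 and 5.2). The variance can require nearly $d^2$ episodes. Subsampling does not remove the blow-up of the second moment (Corollary 5.3).
- We prove a lower bound for every variance estimator, with the same threshold as the bootstrap, including the constant (Theorem 6.1).
- For every stable problem, we rule out exponential growth of the interval beyond order $d\log d$ episodes, and of the moments beyond order $dH\log K$ (Theorem 6.3). For ridge FQE this also supplies the integrability that Hao et al. assume.

**Related Work.** Kostrikov & Nachum (2020) justified bootstrap intervals for tabular OPE. Zhang et al. (2022) extended the theory of Hao et al. to differentiable function classes. Su et al. (2026) and Wang et al. (2026) proved consistency of model-based bootstraps. These bootstrap guarantees all concern a fixed problem. Exponential error amplification in FQE is known when completeness fails (Wang et al., 2020), and Perdomo et al. (2023) related it to the spectrum of the population operator. In our example both the population operator and the fitted operator are stable.

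In regression, Mammen (1993) proved consistency of the pairs bootstrap in growing dimension. El Karoui & Purdom (2018) showed that it inflates variances when $d/K$ has a positive limit. Our inflation is exponential and occurs when $d/K\to0$. Chang et al. (2023) and Lin et al. (2024) studied the bias of order $d/K$, which is absent from our example. Bootstrap moments can also fail because of heavy tails (Ghosh et al., 1984) or nearly singular resampled designs (Hounyo & Hwang, 2026). Our features are bounded, and the resamples responsible at either threshold are well conditioned. We know of no earlier result that separates FQE from its bootstrap by a factor exponential in the horizon.

We borrow several ideas. The feature that doubles along a transition comes from Tsitsiklis & Van Roy (1996). The antichain argument is that of Erdős (1945). The contamination argument follows Bahadur & Savage (1956) and Donoho (1988).

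## 2 Preliminary

We work with an episodic Markov decision process (MDP) with horizon $H$ and reward $r(s,a)\in[0,1]$. Norms are Euclidean or operator norms unless marked otherwise.

**Off-policy evaluation.** The data are $K$ i.i.d. episodes $(s_h^k,a_h^k,r_h^k,s_{h+1}^k)_{h\le H}$ generated by a behavior policy. The goal is the expected return $v_\pi$ of a target policy $\pi$. Given features $\phi(s,a)\in\mathbb R^d$, put $\phi^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}\phi(s,a)$ and $\nu=\mathbb E\phi^\pi(s_1)$. *Policy completeness* means that, for some matrix $M$ and vector $\theta_r$,
$$\mathbb E[\phi^\pi(s')^\top\mid s,a]=\phi(s,a)^\top M,\qquad r(s,a)=\phi(s,a)^\top\theta_r .$$

**Fitted Q-evaluation.** Fix any ridge parameter $\lambda>0$ and write $\phi_h^k=\phi(s_h^k,a_h^k)$. For episode weights $w_k\ge0$ with sum $K$, define
$$\hat\Sigma=\sum_{k,h}w_k\phi_h^k\phi_h^{k\top}+\lambda I,\qquad \hat M=\hat\Sigma^{-1}\sum_{k,h}w_k\phi_h^k\phi^\pi(s_{h+1}^k)^\top,\qquad \hat R=\hat\Sigma^{-1}\sum_{k,h}w_kr_h^k\phi_h^k .$$
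FQE iterates $\theta\mapsto\hat R+\hat M\theta$ a total of $H$ times, starting from zero. Its output is
$$\hat v(w)=\nu^\top f(\hat M)\hat R,\qquad f(z)=1+z+\dots+z^{H-1}.$$
The ordinary estimator is $\hat v=\hat v(\mathbf 1)$.

**Off-policy inference.** Bootstrapping by episodes gives $\hat v^*=\hat v(W)$, where $W$ is multinomial with $K$ trials and equal probabilities. We write $\mathbb P^*,\mathbb E^*,\operatorname{Var}^*$ for quantities conditional on the data. Let $q_\alpha$ be the conditional $\alpha$-quantile of $\hat v^*-\hat v$. For fixed $\delta\in(0,1)$, the interval of Hao et al. is
$$\mathrm{CI}=[\hat v-q_{1-\delta/2},\ \hat v-q_{\delta/2}],$$
and $|\mathrm{CI}|$ denotes its width. We call a resampling scheme *consistent* if
$$\sup_y\big|\mathbb P^*(\hat v^*-\hat v\le y)-\mathbb P(\hat v-v_\pi\le y)\big|\xrightarrow{p}0\quad\text{and}\quad\mathbb P(v_\pi\in\mathrm{CI})\to1-\delta .$$

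Except in Theorem 6.3, limits are taken under the following condition.

**Condition 2.1 (Growth).** $d\to\infty$, $\ n:=K/d\to\infty$, $\ \log K=o(H)$, and $H=o(d)$.

## 3 A Problem That Resampling Destabilizes

Let $\mathbb S_+=\{x\in\mathbb R^d:\|x\|=1,\ x_2\ge0\}$. The problem $\mathcal M_d$ has an initial state $s_0$, an absorbing state $\bot$, and one state for each $x\in\mathbb S_+$. The actions are the points of $\mathbb S_+$ and one further action, *stop*.

| State and action | Feature | Next state |
|---|---|---|
| $s_0$, action $x\in\mathbb S_+$ | $x/2$ | $x$ with probability $1/4$, otherwise $\bot$ |
| $x$, any action except stop | $x$ | $x$ with probability $1/2$, otherwise $\bot$ |
| all other pairs | $0$ | $\bot$ |

The reward is $r=\phi^\top e_2\in[0,1]$. The behavior policy draws a uniform action from $\mathbb S_+$ at $s_0$ and stops elsewhere. The target policy always plays $e_1$, so $v_\pi=0$. We take the target action orthogonal to the reward vector because this makes FQE exactly unbiased.

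Policy completeness holds with $M=I/2$, and
$$\mathbb E\sum_h\phi_h\phi_h^\top=\mathbb E\sum_h\phi^\pi(s_{h+1})\phi^\pi(s_{h+1})^\top=\frac{I}{4d}.$$
Thus $\mathcal M_d$ satisfies the hypotheses of the normality and bootstrap consistency theorems of Hao et al. Its design has condition number one, its feature covariance does not shift, and its Bellman operator is a contraction.

### 3.1 One copy *vs.* many copies of an episode

The following heuristic explains the thresholds. The data put total weight about $n$ on each direction, and report that features shrink by the factor $1/2$. An episode that moves from $s_0$ to $x$ reports that the feature doubled. If this episode appears $\tau n$ times, the fitted factor in direction $x$ is about
$$g(\tau)=\frac{1/2+2\tau}{1+\tau},\qquad g(\infty)=2 .$$
This exceeds one exactly when $\tau>1/2$. The original data contain one copy of each direction. A typical resample contains about $\log K/\log\log K$ copies of some direction, and a rare one contains many more.

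## 4 Asymptotic Distribution of FQE

We first show that estimation and interval construction are easy on $\mathcal M_d$. For the latter we use *half-sample weights* (McCarthy, 1969). Pair the episodes, and independently in each pair give weight $2$ to a random member and $0$ to the other. An unpaired episode gets weight $1$. Proofs of all results are in Appendix A.

**Theorem 4.1 (Asymptotic normality of FQE).** On $\mathcal M_d$,
$$\mathbb E\hat v=v_\pi,\qquad \sqrt K(\hat v-v_\pi)\xrightarrow{d}\mathcal N(0,3),\qquad K\operatorname{Var}(\hat v)\to3 .$$
Resampling with half-sample weights is consistent.

The proof bounds the linearization error of $f(\hat M)$ in Frobenius norm. Rotational symmetry then spreads this error evenly over the off-diagonal entries, only one of which determines $\hat v$.

## 5 Phase Transitions of Bootstrapping FQE

From now on $\hat v^*$ uses multinomial weights.

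### 5.1 Confidence intervals

**Theorem 5.1 (Threshold for distributional consistency).** On $\mathcal M_d$, suppose that
$$\frac{\log K}{n\log\log K}\to t\in[0,\infty].$$

1. If $t<1/2$, the bootstrap is consistent.
2. If $t>1/2$, then $H^{-1}\log|\mathrm{CI}|\xrightarrow{p}\log g(t)>0$.

The transition occurs at $K\sim2d\log d/\log\log d$. For $d\ll K\ll d\log d/\log\log d$, the bootstrap interval has width $(2+o_p(1))^H$. The interval built from the true error distribution has width of order $K^{-1/2}$.

### 5.2 Variance estimation

Define
$$\Lambda(c)=\sup_{\tau\ge0}\{2\log g(\tau)-c\tau\},\qquad c_*=\sup_{\tau>0}\frac{2\log g(\tau)}{\tau}\approx0.46 .$$
Then $\Lambda(c)>0$ exactly when $c<c_*$, and $\Lambda(0)=\log4$.

**Theorem 5.2 (Threshold for variance consistency).** On $\mathcal M_d$, suppose that $(n\log n)/H\to c\in[0,\infty]$.

1. If $c>c_*$, then $\operatorname{Var}^*(\hat v^*)/\operatorname{Var}(\hat v)\xrightarrow{p}1$.
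2. If $c<c_*$, then $H^{-1}\log\operatorname{Var}^*(\hat v^*)\xrightarrow{p}\Lambda(c)>0$.

This transition occurs at $K\sim c_*dH/\log H$. For example, let $H=\lceil d^{0.99}\rceil$. FQE and its variance have reached their limits once $K\gg d$, while the bootstrap variance is exponentially large until $K$ has order $d^{1.99}/\log d$.

The subsampled bootstrap of Hao et al. selects $m$ distinct episodes and resamples $K$ episodes from them. It reports the difference $\varepsilon^*$ between FQE on the resample and FQE on the subsample.

**Corollary 5.3 (Subsampled bootstrap).** If $c<c_*$, $m\le K$ and $m/d\to\infty$, then $\mathbb E^*(\varepsilon^*)^2\ge e^{(\Lambda(c)-o_p(1))H}$.

**Remark 5.4 (Finitely many replicates).** Theorem 5.2 concerns the exact conditional variance, as does the moment theory of Hao et al. Between the two thresholds the excess comes from rare resamples, which a fixed number of replicates will miss. Below the first threshold, Eq. (4) shows that two replicates already differ by an exponential amount.

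## 6 Optimality of the Thresholds

### 6.1 A lower bound for every variance estimator

Theorem 4.1 shows that other weights can repair the interval. For the variance, any repair creates an exponential error on another problem.

**Theorem 6.1 (Lower bound for variance estimation).** Suppose that $(n\log n)/H\to c<c_*$, and fix $0<a<\Lambda(c)$. One can change the behavior policy of $\mathcal M_d$ so that the new data law $\mathbb P'$ satisfies
$$\mathrm{TV}(\mathbb P,\mathbb P')\to0,\qquad \operatorname{Var}'(\hat v)\ge e^{aH}\quad\text{for all large }d .$$
Consequently every estimator $\hat V$, randomized or not, obeys
$$\mathbb P\big(\hat V\ge e^{aH/2}\operatorname{Var}(\hat v)\big)+\mathbb P'\big(\hat V\le e^{-aH/2}\operatorname{Var}'(\hat v)\big)\ge1-o(1).$$

Below the threshold of Theorem 5.2, the data therefore cannot certify that FQE has a small variance on $\mathcal M_d$. The half-sample interval has asymptotically correct coverage under both laws, since they share the same $v_\pi$.

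### 6.2 An upper bound for every stable problem

For a general problem, let $\bar\Sigma=\mathbb E\sum_h\phi_h\phi_h^\top\succ0$. Stack $\bar\Sigma^{-1/2}\phi_h$ and $\bar\Sigma^{-1/2}\phi^\pi(s_{h+1})$ into $z_h\in\mathbb R^{2d}$, and set $X=\sum_hz_hz_h^\top$.

**Condition 6.2 (Stability).** Policy completeness holds and, for some $\kappa\ge1$,
$$\|X\|\le\kappa d\ \text{ a.s.},\qquad\|\mathbb EX\|\le\kappa,\qquad\sum_{h=0}^{H-1}\|\bar\Sigma^{1/2}M^h\bar\Sigma^{-1/2}\|\le\kappa,\qquad\kappa^{-1}I\preceq\lambda\bar\Sigma^{-1}\preceq\kappa dI .$$

Both problems in Theorem 6.1 satisfy this condition with $\kappa$ depending only on $\lambda$. Every fixed problem considered by Hao et al. satisfies it for some $\kappa$.

**Theorem 6.3 (No exponential growth at larger sample sizes).** Assume Condition 6.2 with $\kappa$ fixed, and let $\Theta=\|\bar\Sigma^{-1/2}\nu\|\,\|\bar\Sigma^{1/2}\theta_r\|$.

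1. If $K/(d\log 2d)\to\infty$, then $|\mathrm{CI}|=O_p\big(\Theta\sqrt{d\log(2d)/K}\big)$.
2. For each $q\ge1$ there is $C_q=C_q(\kappa)$ such that, if $K\ge2$ and $K\ge C_qdH\log K$, then
$$\mathbb E|\hat v^*-\hat v|^q\le C_q\Theta^q\big(d\log(2d)/K\big)^{q/2}.$$

For a fixed problem, part 2 gives $\mathbb E^*|\sqrt K(\hat v^*-\hat v)|^q=O_p(1)$ for every $q$. Combined with distributional consistency, this yields convergence in probability of all bootstrap moments. No separate integrability hypothesis is needed when $\lambda>0$.

## 7 Conclusion

Accuracy of FQE does not imply accuracy of its bootstrap. On one well-conditioned problem, FQE needs just over $d$ episodes, the bootstrap interval needs $2d\log d/\log\log d$, and the bootstrap variance needs $c_*dH/\log H$. Below these sizes the respective errors are exponential in the horizon. We leave open the behavior exactly at the thresholds and the logarithmic gaps to Theorem 6.3.

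## References

Bahadur, R. R. and Savage, L. J. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.

Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

Chang, W., Kuchibhotla, A. K., and Rinaldo, A. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795, 2023.

Donoho, D. L. One-sided inference about functionals of a density. *Ann. Statist.*, 1988.

Duan, Y. and Wang, M. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.

El Karoui, N. and Purdom, E. Can we trust the bootstrap in high-dimensions? The case of linear models. *JMLR*, 2018.

Erdős, P. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.

Ghosh, M., Parr, W. C., Singh, K., and Babu, G. J. A note on bootstrapping the sample median. *Ann. Statist.*, 1984.

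Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

Hao, B., Ji, X., Duan, Y., Lu, H., Szepesvári, C., and Wang, M. Bootstrapping fitted Q-evaluation for off-policy inference. *ICML*, 2021.

Hounyo, U. and Hwang, J. Bootstrap inference with a randomly assigned regressor: covariance filtering and the limits of marginal resampling. arXiv:2610.04217, 2026.

Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. *Ann. Statist.*, 1983.

Kostrikov, I. and Nachum, O. Statistical bootstrapping for uncertainty estimation in off-policy evaluation. arXiv:2007.13609, 2020.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

Liu, Q., Li, L., Tang, Z., and Zhou, D. Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*, 2018.

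Lubell, D. A short proof of Sperner's lemma. *J. Combin. Theory*, 1966.

Mammen, E. Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.*, 1993.

McCarthy, P. J. Pseudo-replication: half samples. *Rev. Int. Statist. Inst.*, 1969.

Perdomo, J. C., Krishnamurthy, A., Bartlett, P., and Kakade, S. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 2023.

Su, Z., Banerjee, I., and Klabjan, D. Model-based bootstrap of controlled Markov chains. arXiv:2605.12410, 2026.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Tsitsiklis, J. N. and Van Roy, B. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wang, R., Foster, D. P., and Kakade, S. M. What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895, 2020.

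Wang, W., Li, Y., Wu, X., and Jing, B. Model-based bootstrap for offline policy evaluation in tabular reinforcement learning. arXiv:2609.20389, 2026.

Zhang, R., Zhang, X., Ni, C., and Wang, M. Off-policy fitted Q-evaluation with differentiable function approximators: Z-estimation and inference theory. arXiv:2202.04970, 2022.

## A Proofs of Main Theorems

Under Condition 2.1, inequalities are asserted for all large $d$. Any polynomial in $K,d,H$ is $e^{o(H)}$. We write $e^{-\omega(H)}$ for a quantity that is eventually below $e^{-CH}$ for every $C$. Constants $C$ may change from line to line.

### A.1 Reduction to weighted random matrices

Let $x_k$ be the first action of episode $k$, and let $Y_k$ indicate that its second state is $x_k$. The $Y_k$ are i.i.d. Bernoulli$(1/4)$ and independent of the $x_k$. Only the first transition has a nonzero feature. Put
$$S=\sum_kw_kx_kx_k^\top,\qquad T=\sum_k2w_kY_kx_kx_k^\top,\qquad S_\lambda=S+4\lambda I,\qquad\Pi=S_\lambda^{-1}S .$$
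Then $\hat M=S_\lambda^{-1}T$, $\hat R=\Pi e_2$ and $\nu=e_1/2$. Hence
$$\hat v(w)=\tfrac12F_{12},\qquad F=F(w)=f(\hat M)\Pi .$$

The matrix $\hat M$ is similar to $G=S_\lambda^{-1/2}TS_\lambda^{-1/2}$, and $0\preceq G\preceq2I$. The square root of the condition number of $S_\lambda$ is at most $b=\sqrt{1+K/(4\lambda)}$, and $\|\Pi\|\le1$. Therefore
$$|\hat v(w)|\le bH\max(1,\|G\|)^H\le e^{o(H)}2^H. \tag{1}$$

Only $x_kx_k^\top$ enters these formulas, so we may take $x_k$ uniform on the whole sphere. Replacing every $x_k$ by $Ox_k$, for an independent Haar orthogonal matrix $O$, preserves the joint law and sends $F$ to $OFO^\top$. On rotation-invariant events we may thus replace $F_{12}$ by $u^\top Fu'$, where $(u,u')$ is an independent uniform orthonormal pair.

We now state four lemmas, which are proved in Appendix B.

**Lemma A.1 (Rotation).** For a fixed matrix $\Delta$, let $\Delta^0=\Delta-(\operatorname{tr}\Delta/d)I$. Then $\mathbb E(u^\top\Delta u')^2\le\|\Delta\|_F^2/(d(d-1))$. If $\Delta^0\ne0$, then for all $\eta>0$,
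$$\mathbb P\big(|u^\top\Delta u'|\le\eta\|\Delta^0\|_F/d\big)\le C\eta^{1/4}.$$

Set $\epsilon=\min(d/H,\sqrt n)^{-1/3}$. Then $\epsilon\to0$, $\epsilon^2d/H\to\infty$ and $\epsilon^2\sqrt n\to\infty$. Call an index $k$ *heavy* if $w_k>\sqrt n$, and *light* otherwise. Call $w$ *regular* if its heavy weights sum to at most $\epsilon K$. Write $\tau(w)=\max_kw_k/n$.

In the next three lemmas $w,w'$ are deterministic, and the estimates are uniform over the permitted weights.

**Lemma A.2 (Spectrum).** The multinomial vector $W$ is regular with probability $1-e^{-\omega(H)}$. For regular $w$, let superscripts "lo" and "hi" denote sums over light and heavy indices. The event $\mathcal E_w$ that
$$\|S^{\rm lo}/n-I\|\le2\epsilon,\qquad\|T^{\rm lo}/n-I/2\|\le2\epsilon,\qquad\|S^{\rm hi}\|/n\le\tau(w)+C\sqrt\epsilon\,(1+\tau(w))$$
has probability $1-e^{-\omega(H)}$. On this event, $\|G\|\le g(\tau(w))+o(1)$, and more than $d/2$ eigenvalues of $G$ are at most $3/4$.

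Define
$$\psi_k=f'(\tfrac12)\,d\,(Y_k-\tfrac14)x_{k1}x_{k2},\qquad\mathcal R(w)=\hat v(w)-\frac1K\sum_kw_k\psi_k .$$
The $\psi_k$ are i.i.d. and centered, with $|\psi_k|\le4d$ and $\mathbb E\psi_k^4\le C$. Since $f'(1/2)\to4$,
$$\mathbb E\psi_k^2=f'(\tfrac12)^2\cdot\frac3{16}\cdot\frac d{d+2}\to3 .$$

**Lemma A.3 (Linearization).** Fix $t_0<1/2$. If $w$ is regular and $\tau(w)\le t_0$, then
$$\mathbb E\,\mathcal R(w)^2\le\frac{C}{nK}\cdot\frac1K\sum_kw_k^4+e^{-\omega(H)}.$$

**Lemma A.4 (Instability).** Fix $\tau>1/2$, $\rho\in(1,g(\tau))$ and an integer $J\ge1$. Let $w,w'$ be regular.

(a) If $w_k\ge\tau n$, then $\mathbb P\big(Y_k=1,\ |\hat v(w)|\le\rho^H\big)=o(1)$.

(b) If $J$ indices satisfy $w_k\ge\tau n$ and $w_k'=0$, then, with an absolute constant $C$,
$$\mathbb P\big(|\hat v(w)-\hat v(w')|\le\rho^H\big)\le C/\sqrt J+o(1).$$

We also use two bounds on multinomial weights. For $1\le j\le K$, the inequalities $(K/j)^j\le\binom Kj\le K^j/j!$ and $(1-1/K)^K\ge1/4$ give
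$$\mathbb P\big(\max_kW_k\ge j\big)\le K/j!,\qquad\mathbb P(W_k=j)\ge j^{-j}/4. \tag{2}$$
Moreover, $\mathbb EW_k^4\le15$.

### A.2 Proof of Theorem 4.1: Asymptotic normality of FQE

Reflecting the first coordinate of every $x_k$ changes the sign of $\hat v$. Hence $\mathbb E\hat v=0$.

Any weight vector bounded by $2$ is regular and has $\tau(w)\to0$. For such vectors, Lemma A.3 gives $\mathbb E\mathcal R(w)^2=o(1/K)$. Taking $w=\mathbf1$ gives the variance limit, and Lyapunov's theorem gives the normal limit.

For half-sample weights there are independent random signs $\sigma_j$ such that
$$\sqrt K(\hat v(w)-\hat v)=K^{-1/2}\sum_{j\le K/2}\sigma_j(\psi_{2j-1}-\psi_{2j})+o_p(1).$$
The conditional variance of the leading term tends to $3$ in probability, and $K^{-1}\sum_k|\psi_k|^3=O_p(1)$. By the Berry–Esseen theorem, its conditional law tends to $\mathcal N(0,3)$. By Markov's inequality, the remainder is also conditionally negligible. The limiting distribution function is continuous and strictly increasing. Thus the distribution functions converge uniformly and the quantiles converge, which proves consistency. ∎

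### A.3 Proof of Theorem 5.1: Threshold for distributional consistency

Let $\ell=\log K/\log\log K$, so that $\ell/n\to t$. For each $\eta>0$, Eq. (2) gives $\max_kW_k\le(1+\eta)\ell$ with probability tending to one.

**The case $t<1/2$.** Fix $t_0\in(t,1/2)$. With probability tending to one, $W$ is regular and $\tau(W)\le t_0$. Lemma A.3 gives
$$\sqrt K(\hat v^*-\hat v)=K^{-1/2}\sum_k(W_k-1)\psi_k+o_p(1).$$
Given the data, the leading term is a normalized sum of $K$ independent draws from the centered empirical law of the $\psi_k$. The argument of Section A.2 proves consistency.

**The case $t>1/2$.** For every value of $t$, Lemma A.2 and Eq. (1) imply
$$\mathbb P^*(|\hat v^*|\le\rho^H)\xrightarrow{p}1\qquad\text{for every }\rho>\max(1,g(t)). \tag{3}$$
This gives the upper bound on the width.

For the lower bound, fix a finite $\tau\in(1/2,t)$ and $\rho\in(1,g(\tau))$. Choose $\eta\in(0,1)$ so that eventually $j:=\lceil(1-\eta)\ell\rceil\ge\tau n$. Let $W'$ be an independent copy of $W$.

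By Eq. (2), each event $\{W_k\ge j,\ W_k'=0\}$ has probability at least $j^{-j}/16=K^{-1+\eta+o(1)}$. These events are pairwise nonpositively correlated, by Fact 6 of Appendix B. By Chebyshev's inequality, the number of them that occur tends to infinity in probability. Apply Lemma A.4(b) conditionally on the weights, and then let $J\to\infty$. This gives
$$\mathbb P\big(|\hat v(W)-\hat v(W')|\le\rho^H\big)\to0. \tag{4}$$
On the event $|\mathrm{CI}|\le\rho^H$, the conditional probability of the event in Eq. (4) is at least $(1-\delta)^2$. Hence $\mathbb P(|\mathrm{CI}|\le\rho^H)\to0$. Finally, $\rho$ can be taken arbitrarily close to $g(t)$. ∎

### A.4 Proofs of Theorem 5.2 and Corollary 5.3

**Upper bounds.** Take $c'\in[0,c)$, or $c'=0$ if $c=0$. For an integer $j=\tau n$ with $\tau>1/4$,
$$\log j!\ge\tau n\log\frac{n}{4e}\ge c'\tau H .$$
Split $\mathbb E\mathcal R(W)^2$ according to the value of $\max_kW_k$. Use Lemma A.3 when this maximum is at most $n/4$. For each of the at most $K$ other values, use Eqs. (1) and (2) with Lemma A.2. Irregular weights and the events $\mathcal E_W^c$ contribute $e^{-\omega(H)}$, by Eq. (1). We obtain
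$$\mathbb E\mathcal R(W)^2\le\frac C{nK}+\exp\Big(H\sup_{\tau\ge1/4}\{2\log^+g(\tau)-c'\tau\}+o(H)\Big)+e^{-\omega(H)}. \tag{5}$$

If $c>c_*$, choose $c'>c_*$. The supremum is at most $-(c'-c_*)/4$, so $\mathbb E^*\mathcal R(W)^2=o_p(1/K)$. The linear term $K^{-1}\sum_kW_k\psi_k$ has conditional variance $(3+o_p(1))/K$. This proves part 1.

If $c<c_*$, the supremum is at most $\Lambda(c')$. The function $\Lambda$ is finite and convex, and hence continuous on $(0,\infty)$. Let $c'\uparrow c$ when $c>0$. Markov's inequality then gives the upper bound in part 2.

**Lower bound.** Fix $\tau>1/2$ and $\rho\in(1,g(\tau))$, and put $j=\lceil\tau n\rceil$. By Eq. (2),
$$\mathbb P(W_k=j)\ge e^{-c\tau H-o(H)}.$$
Irregular weights have probability $e^{-\omega(H)}$, so their probability given $W_k=j$ still tends to zero. For each fixed $k$, Lemma A.4(a) gives
$$\mathbb P\big(Y_k=1,\ |\hat v^*|\le\rho^H\mid W_k=j\big)\to0 .$$
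By Markov's inequality, with probability tending to one, either $Y_k=0$ or $\mathbb P^*(|\hat v^*|>\rho^H\mid W_k=j)\ge1/2$. Apply this to $k=1,\dots,J$. The probability that all these $Y_k$ vanish is $(3/4)^J$, and $J$ is arbitrary. Thus, with probability tending to one,
$$\mathbb P^*(|\hat v^*|>\rho^H)\ge e^{-c\tau H-o(H)}. \tag{6}$$

It suffices to argue along subsequences on which $\ell/n\to t\in[0,\infty]$.

If $t=\infty$, combine $\operatorname{Var}^*(\hat v^*)\ge\delta|\mathrm{CI}|^2/8$ with Theorem 5.1. The resulting exponent is $\log4\ge\Lambda(c)$.

If $t<\infty$, take $\tau>\max(t,1/2)$ and $\max(1,g(t))<\rho_0<\rho<g(\tau)$. We have
$$\operatorname{Var}^*(\hat v^*)=\tfrac12\mathbb E^*\big(\hat v(W)-\hat v(W')\big)^2\ge\tfrac12\,\mathbb P^*(|\hat v^*|>\rho^H)\,\mathbb P^*(|\hat v^*|\le\rho_0^H)\,(\rho^H-\rho_0^H)^2 .$$
By Eqs. (3) and (6), letting $\rho\uparrow g(\tau)$ gives the exponent $2\log g(\tau)-c\tau$. If $c=0$, let $\tau\to\infty$. If $c>0$, then $n\log n\gg\log K$, which forces $t=0$. Every $\tau>1/2$ is then allowed, and the supremum is $\Lambda(c)$. ∎

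**Subsampled bootstrap.** Let $W$ now count $K$ draws from the $m$ selected episodes. FQE on this resample equals FQE on $m$ episodes with weights $w=mW/K$ and ridge parameter $\lambda m/K$. The proofs of Lemmas A.2 and A.4 use only that the ridge parameter is bounded above and is at least $e^{-o(H)}$. They therefore apply with $(m,m/d)$ in place of $(K,n)$. Section B.3 verifies regularity of these weights.

Condition on episode $k$ being selected and drawn exactly $j=\lceil\tau n\rceil$ times. This event has probability at least
$$K^{-1}j^{-j}4^{-n}=e^{-c\tau H-o(H)},$$
and on it $w_k\ge\tau m/d$. By Theorem 4.1, FQE on the subsample has absolute value at most one with probability tending to one. The argument for Eq. (6) therefore gives $\mathbb P^*(|\varepsilon^*|>\rho^H-1)\ge e^{-c\tau H-o(H)}$ with probability tending to one. Optimizing over $\rho$ and $\tau$ proves the corollary. ∎

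### A.5 Proof of Theorem 6.1: Lower bound for variance estimation

Choose $\tau>1/2$ and $\rho\in(1,g(\tau))$ with $2\log\rho-c\tau>a$. Put $j=\lceil\tau n\rceil$ and $\eta=1/(K\log n)$. At $s_0$, let the new behavior policy play a fixed action $x^\circ$ with probability $\eta$, and act as before otherwise. For every $x^\circ$,
$$\mathrm{TV}(\mathbb P,\mathbb P')\le K\eta\to0 .$$
In particular, $\mathbb P'(|\hat v|\le1)\to1$.

Let $\mathcal B$ be the event that exactly $j$ episodes play $x^\circ$ and that all of them reach state $x^\circ$. Then
$$\mathbb P'(\mathcal B)=\binom Kj(\eta/4)^j(1-\eta)^{K-j}\ge\tfrac12(4j\log n)^{-j}=e^{-c\tau H-o(H)} .$$

Suppose for the moment that $x^\circ$ is uniform. Given $\mathcal B$, the estimator has the law of $\hat v(w)$ given $Y_1=1$, where $w$ has first entry $j$, then $j-1$ zeros, and then $K-j$ ones. This vector is regular because $\epsilon d\to\infty$. By Lemma A.4(a) and averaging, some deterministic $x^\circ$ satisfies $\mathbb P'(|\hat v|>\rho^H\mid\mathcal B)\ge1/2$. For this choice,
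$$\operatorname{Var}'(\hat v)\ge\tfrac12\,\mathbb P'(|\hat v|>\rho^H)\,\mathbb P'(|\hat v|\le1)\,(\rho^H-1)^2\ge e^{aH}.$$

For the last assertion, apply the total variation bound to the event $\{\hat V\ge e^{aH/2}\}$ and use $\operatorname{Var}(\hat v)\le1$. ∎

### A.6 Proof of Theorem 6.3: No exponential growth

Constants here depend on $\kappa$. Multiply the features by $\bar\Sigma^{-1/2}$, and write $M,\nu,\theta_r$ for the transformed quantities. Then $\Theta=\|\nu\|\|\theta_r\|$, and the two upper blocks of $\mathbb EX$ are $I$ and $M$.

Let $\bar X=K^{-1}\sum_kw_kX_k$ have upper blocks $\bar S$ and $\bar T$. In these coordinates,
$$\hat M=(\bar S+\lambda\bar\Sigma^{-1}/K)^{-1}\bar T,\qquad\hat R=(\bar S+\lambda\bar\Sigma^{-1}/K)^{-1}\bar S\theta_r .$$

Suppose that $\|\bar X-\mathbb EX\|\le y$ with $d/K\le y\le y_0$, where $y_0=y_0(\kappa)\le1$ is small. Then $\|\hat M-M\|\le Cy$ and $\|\hat R-\theta_r\|\le Cy\|\theta_r\|$. Put $D=\sum_{h<H}\|\hat M^h-M^h\|$. The identity
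$$\hat M^h-M^h=\sum_{i<h}M^i(\hat M-M)\hat M^{h-1-i}$$
gives $D\le C\kappa y(\kappa+D)$, and so $D\le Cy$. Hence $|\hat v(w)-v_\pi|\le C\Theta y$.

Apply Fact 5 to the sample average, with deviation $y/2$. When this deviation bound holds, the sample average has norm at most $\kappa+1$. We can then apply Fact 5 again to the resample, conditionally on the data. It follows that
$$\mathbb P(|\hat v^*-\hat v|>C\Theta y)\le8d\,e^{-Ky^2/(Cd)},\qquad0<y\le y_0. \tag{7}$$
For $y<d/K$ this holds because the right side exceeds one.

For part 1, take $y$ to be a large multiple of $\sqrt{d\log(2d)/K}$ and apply Markov's inequality to the conditional tail probability.

For part 2, note that $\|\hat M\|\le\kappa^2Kd$ and $\|\hat R\|\le\kappa^2Kd\|\theta_r\|$ for all weights. If $C_q$ is large, then $\kappa^2Kd\le K^3$, and so $|\hat v(w)|\le\Theta K^{4H}$. Integrating Eq. (7) up to $y_0$ gives a term of the claimed order. The remaining contribution is at most
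$$(2\Theta K^{4H})^q\cdot8d\,e^{-Ky_0^2/(Cd)}\le\Theta^qK^{-q}$$
when $K\ge C_qdH\log K$. ∎

## B Supporting Results

### B.1 Known inequalities

**Fact 1** (Vershynin, 2018, Chapters 2–4). If $\xi_k$ are independent and centered, with subexponential norms bounded by an absolute constant, then
$$\mathbb P\Big(\Big|\sum_kw_k\xi_k\Big|>y\Big)\le2\exp\Big(-C^{-1}\min\Big\{\frac{y^2}{\sum_kw_k^2},\frac y{\max_k|w_k|}\Big\}\Big).$$
For a unit vector $u$ and $x$ uniform on the sphere, $d(u^\top x)^2$ has mean one and such a subexponential norm. There is a set of at most $9^d$ unit vectors over which $\|A\|\le2\max_u|u^\top Au|$ for every symmetric $A$.

**Fact 2** (Gordon, 1985, with Gaussian concentration). If $Z$ has $d$ columns and i.i.d. standard normal entries, and $D$ is a fixed diagonal matrix, then
$$\mathbb P\big(\|DZ\|>\|D\|_F+\|D\|(\sqrt d+y)\big)\le e^{-y^2/2}.$$
Also, $\mathbb P(\chi_d^2\le(1-\epsilon)d)\le e^{-\epsilon^2d/4}$.

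**Fact 3** (Carbery & Wright, 2001). A nonzero polynomial $p$ of degree at most four in independent standard normal variables satisfies $\mathbb P(|p|\le\eta(\mathbb Ep^2)^{1/2})\le C\eta^{1/4}$, with an absolute constant $C$.

**Fact 4** (Lubell, 1966). An antichain $\mathcal A$ of subsets of $\{1,\dots,J\}$ satisfies $\sum_{A\in\mathcal A}\binom J{|A|}^{-1}\le1$. Its Bernoulli$(1/4)$ product measure is therefore at most the largest binomial probability, which is at most $C/\sqrt J$.

**Fact 5** (Tropp, 2012). If $X_1,\dots,X_K$ are i.i.d. positive semidefinite $2d\times2d$ matrices with $\|X_k\|\le L$ and $\|\mathbb EX_k\|\le\mu$, then
$$\mathbb P\Big(\Big\|\frac1K\sum_kX_k-\mathbb EX_1\Big\|>y\Big)\le4d\exp\Big(-\frac{Ky^2}{2L(\mu+y/3)}\Big).$$

**Fact 6** (Joag-Dev & Proschan, 1983). Two increasing functions of distinct multinomial coordinates have nonpositive covariance, and so do two decreasing functions.

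### B.2 Proof of Lemma A.1

Since $u\perp u'$ and $\|\Delta^0\|_F\le\|\Delta\|_F$, we may assume that $\Delta=\Delta^0$. We have
$$\mathbb E[(u^\top\Delta u')^2\mid u]=\frac{\|\Delta^\top u\|^2-(u^\top\Delta u)^2}{d-1},\qquad\mathbb E\|\Delta^\top u\|^2=\frac{\|\Delta\|_F^2}d,\qquad\mathbb E(u^\top\Delta u)^2\le\frac{2\|\Delta\|_F^2}{d(d+2)} .$$
It follows that
$$\frac{\|\Delta\|_F^2}{(d-1)(d+2)}\le\mathbb E(u^\top\Delta u')^2\le\frac{\|\Delta\|_F^2}{d(d-1)} .$$

Generate $(u,u')$ by Gram–Schmidt from independent standard Gaussian vectors $z,z'$, and let $z'_\perp$ be the component of $z'$ orthogonal to $z$. Then
$$p:=\|z\|^2z^\top\Delta z'-(z^\top\Delta z)(z^\top z')=L\cdot u^\top\Delta u',\qquad L=\|z\|^3\|z'_\perp\| .$$
The polynomial $p$ has degree four. The factor $L$ is independent of $(u,u')$, and $L\le2(\mathbb EL^2)^{1/2}$ with probability at least $3/4$. By Fact 3,
$$\tfrac34\,\mathbb P\big(|u^\top\Delta u'|\le\eta\,(\mathbb E(u^\top\Delta u')^2)^{1/2}\big)\le\mathbb P\big(|p|\le2\eta(\mathbb Ep^2)^{1/2}\big)\le C\eta^{1/4}.$$
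Combining this with the lower bound on the second moment proves the lemma. ∎

### B.3 Proof of Lemma A.2

**Regularity.** The vector $W$ has the law of i.i.d. Poisson$(1)$ variables $\tilde W_k$ conditioned to have sum $K$. The conditioning event has probability at least $1/(e\sqrt K)$. Also,
$$\mathbb E\exp\big(\tilde W_k\mathbf 1\{\tilde W_k>\sqrt n\}\big)\le1+e^{-\sqrt n}\,\mathbb Ee^{2\tilde W_k}\le1+\epsilon/2 .$$
By Chernoff's bound, $W$ is irregular with probability at most $e\sqrt Ke^{-\epsilon K/2}=e^{-\omega(H)}$.

For the weights in Corollary 5.3, use $m$ Poisson variables of mean $\mu=K/m\ge1$, divided by $\mu$. They satisfy $\mathbb Ee^{2\tilde W_k/\mu}\le e^{e^2-1}$, so the same calculation applies with $(m,m/d)$ in place of $(K,n)$.

**Light indices.** The light weights are at most $\sqrt n$, and their squares sum to at most $K\sqrt n$. By Fact 1, each of $S^{\rm lo}/n$ and $T^{\rm lo}/n$ is within $\epsilon$ of its mean, except with probability
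$$2\cdot9^d\exp(-\epsilon^2d\sqrt n/C)\le e^{-d}.$$
By regularity, the means are within $\epsilon$ of $I$ and $I/2$.

**Heavy indices.** Write $x_k=z_k/\|z_k\|$ with standard Gaussian $z_k$. Apply Fact 2 to the heavy rows, with $D=\operatorname{diag}(\sqrt{w_k})$ and $y=\epsilon\sqrt d$. Except with probability $(K+1)e^{-\epsilon^2d/4}=e^{-\omega(H)}$,
$$\frac{\|S^{\rm hi}\|}n\le\frac{\big(\sqrt\epsilon+(1+\epsilon)\sqrt{\tau(w)}\big)^2}{1-\epsilon}\le\tau(w)+C\sqrt\epsilon\,(1+\tau(w)).$$

**Eigenvalues.** For a unit vector $u$, put $\zeta=u^\top S^{\rm hi}u/n$. Since $T^{\rm hi}\preceq2S^{\rm hi}$, on $\mathcal E_w$ we have
$$\frac{u^\top Tu}{u^\top S_\lambda u}\le\frac{1/2+2\epsilon+2\zeta}{1-2\epsilon+\zeta}\le g(\zeta)+C\epsilon .$$
Now $g(\zeta)=2-\frac{3}{2(1+\zeta)}$ and $1+\zeta\le(1+\tau(w))(1+C\sqrt\epsilon)$. This proves the bound on $\|G\|$.

Finally, $\operatorname{tr}S^{\rm hi}\le\epsilon nd$. Hence $\zeta\le\sqrt\epsilon$ for all unit vectors in a subspace of dimension at least $(1-\sqrt\epsilon)d$. On this subspace the quotient is at most $3/4$, and the Courant–Fischer theorem gives the last assertion. ∎

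### B.4 Proof of Lemma A.3

By Eq. (1), the event $\mathcal E_w^c$ contributes $e^{-\omega(H)}$. On $\mathcal E_w$, the spectrum of $S_\lambda/n$ lies in $[1/2,2]$, and $\|G\|\le\rho_0$ for a constant $\rho_0\in(1/2,1)$.

Put $U=S/n-I$, $Z=(T-S/2)/n$ and $D=\hat M-I/2$. Then $\|Z\|\le C$, and
$$D=S_\lambda^{-1}(nZ-2\lambda I),\qquad D-Z=-S_\lambda^{-1}(nU+4\lambda I)Z-2\lambda S_\lambda^{-1}.$$
Write $f(z)=f(\frac12)+f'(\frac12)(z-\frac12)+p(z)(z-\frac12)^2$ for a polynomial $p$. On $[0,\rho_0]$, both $f$ and $p$ are bounded uniformly in $H$. Similarity to $G$ gives $\|f(\hat M)\|+\|p(\hat M)\|\le C$.

Consider
$$\Xi=F-f(\tfrac12)I-f'(\tfrac12)Z=f(\hat M)(\Pi-I)+f'(\tfrac12)(D-Z)+p(\hat M)D^2 .$$
We have $\mathcal R(w)=\Xi_{12}/2$ and $\|\Pi-I\|\le C/n$. Hölder's inequality for Schatten norms gives, on $\mathcal E_w$,
$$\|\Xi\|_F^2\le C\big(\operatorname{tr}U^4+\operatorname{tr}Z^4+d/n^2\big).$$

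For independent centered symmetric matrices $A_k$, expand the fourth power and use $\operatorname{tr}(A_jA_k)^2\le\operatorname{tr}(A_j^2A_k^2)$. This yields
$$\mathbb E\operatorname{tr}\Big(\sum_kA_k\Big)^4\le\sum_k\mathbb E\operatorname{tr}A_k^4+3\operatorname{tr}\Big(\sum_k\mathbb EA_k^2\Big)^2 .$$
The summands of $U$ are $w_k(x_kx_k^\top-I/d)/n$, and those of $Z$ are $w_k(2Y_k-\frac12)x_kx_k^\top/n$. In both cases, $\mathbb EA_k^2\preceq w_k^2I/(n^2d)$ and $\operatorname{tr}A_k^4\le Cw_k^4/n^4$. Therefore
$$\mathbb E\big[\|\Xi\|_F^2\mathbf 1_{\mathcal E_w}\big]\le\frac{Cd}{n^2}\cdot\frac1K\sum_kw_k^4 .$$
The event $\mathcal E_w$ is rotation invariant, and rotations act on $\Xi$ by conjugation. Lemma A.1 divides this bound by $d(d-1)$. Since $n^2d=nK$, the result follows. ∎

### B.5 Proof of Lemma A.4

Let $\mathcal I=\{k\}$ in part (a), and let $\mathcal I$ be the given $J$ indices in part (b). These indices are heavy for $w$. Fix $\rho_1\in(\rho,g(\tau))$.

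Let $\mathcal G$ be the event that $\mathcal E_w$ holds, that $\mathcal E_{w'}$ also holds in part (b), and that
$$\sum_{l\text{ heavy},\ l\ne k}w_l(x_l^\top x_k)^2\le\sqrt\epsilon\,n\qquad\text{for all }k\in\mathcal I .$$
Each sum has mean at most $\epsilon n$, so $\mathbb P(\mathcal G)\to1$. The event $\mathcal G$ is rotation invariant and does not depend on $(Y_k)_{k\in\mathcal I}$. We work on this event.

**Step 1. Switching one heavy outcome raises the trace.** Fix $k\in\mathcal I$ and arbitrary values of the other outcomes in $\mathcal I$. Let subscripts $0$ and $1$ indicate the value of $Y_k$. Then $G_1=G_0+yy^\top$, where $y=\sqrt{2w_k}\,S_\lambda^{-1/2}x_k$.

Put $z=S_\lambda^{-1}x_k$ and $\alpha=x_k^\top z$. By the Cauchy–Schwarz inequality, $\|z\|\ge\alpha$ and
$$1/\alpha\le x_k^\top S_\lambda x_k\le w_k+(1+o(1))n .$$
Hence $\|y\|^2=2w_k\alpha\ge1/2$. Since $T_1\succeq T^{\rm lo}+2w_kx_kx_k^\top$,
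$$\beta:=\frac{y^\top G_1y}{\|y\|^2}=\frac{z^\top T_1z}\alpha\ge\big(2w_k+(\tfrac12-2\epsilon)n\big)\alpha\ge g(\tau)-o(1).$$
Also $\beta\ge\|y\|^2$, because $G_0\succeq0$.

The polynomial $f'$ is convex on $[0,\infty)$. Jensen's inequality for the spectral measure of $y/\|y\|$ gives
$$\operatorname{tr}f(G_1)-\operatorname{tr}f(G_0)=\int_0^1y^\top f'(G_0+\theta yy^\top)y\,d\theta\ge f(\beta)-f(\beta-\|y\|^2)\ge\|y\|^2\beta^{H-2}\ge\rho_1^H .$$

**Step 2. The matrix is large.** We have $\operatorname{tr}(F(w)\Pi^{-1})=\operatorname{tr}f(G)$ and $\|\Pi^{-1}\|\le2$.

In part (a), set $\Delta=F(w)$. If $Y_k=1$, Step 1 gives $\|\Delta\|\ge\rho_1^H/(2d)$.

In part (b), set $\Delta=F(w)-F(w')$, and condition on everything except $(Y_k)_{k\in\mathcal I}$. Neither $F(w')$ nor $\Pi$ depends on these outcomes. By Step 1, the outcome vectors for which $|\operatorname{tr}(\Delta\Pi^{-1})|<\rho_1^H/2$ form an antichain. By Fact 4, $\|\Delta\|\ge\rho_1^H/(4d)$ except with conditional probability $C/\sqrt J$.

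**Step 3. The traceless part is large.** Let $V$ be the span of the eigenvectors of $G$ with eigenvalue at most $3/4$. By Lemma A.2, $\dim V>d/2$. For $u\in\Pi^{-1}S_\lambda^{-1/2}V$,
$$\|F(w)u\|=\|S_\lambda^{-1/2}f(G)S_\lambda^{1/2}\Pi u\|\le4b\|u\| .$$
In part (b) there is such a subspace for $w'$ as well, and the two intersect nontrivially. In either part, some unit vector $u$ therefore satisfies $\|\Delta u\|\le8b$. Hence $|\operatorname{tr}\Delta|/d\le\|\Delta^0\|+8b$, and so $\|\Delta\|\le2\|\Delta^0\|+8b$. Whenever the bound of Step 2 holds,
$$\|\Delta^0\|_F\ge\frac{\rho_1^H}{8d}-4b=\rho_1^He^{-o(H)} .$$

**Step 4. The relevant entry is large.** The last inequality is invariant under rotation of the data. By Lemma A.1, the probability that it holds and that $|\Delta_{12}|\le2\rho^H$ is at most
$$C\big((\rho/\rho_1)^He^{o(H)}\big)^{1/4}=o(1).$$
Since $\Delta_{12}/2$ equals $\hat v(w)$ in part (a) and $\hat v(w)-\hat v(w')$ in part (b), both claims follow. ∎
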